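\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\diag{\mathrm{diag}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sI{\mathsf{I}}
\def\sR{\mathsf{R}}
\def\sS{\mathsf{S}}
\def\sW{\mathsf{W}}
\def\eps{\epsilon}

\title{\LARGE\bf Globally Optimal Directly Coupled Observers for Quantum Harmonic Oscillators in Gaussian States: Existence, Uniqueness and Time-Varying Linear Structure}
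\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a closed quantum harmonic oscillator with $n$ dynamic variables and a zero-mean Gaussian initial state, directly coupled to an independently prepared quantum observer. The cost is the discounted mean square estimation error plus a quadratic back-action penalty, with the discounting assumed to dominate any growth of the free plant. The interaction is linear in the plant variables. The observer is otherwise arbitrary: it may be nonlinear, time-varying and infinite-dimensional. We prove that the minimum cost over all such observers equals the value of a convex covariance control problem and is attained by a time-varying linear observer with at most $2n$ variables. In a canonical form, this observer is analytic in time and unique up to a constant passive change of variables. The bound $2n$ on the order of an optimal linear observer is sharp. We derive differential equations for the optimum and, for invariant initial states, find the exact penalty weight beyond which coupling is useless. For finite-level plants in arbitrary states, the infimum over observers with bounded operators is identified with the value of a noncommutative transport problem with a quantum Fisher information term.
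\end{abstract}

\section{INTRODUCTION}

Classical linear quadratic Gaussian theory \cite{KS} provides an optimal filter or controller which is linear, has finite order, is essentially unique, and cannot be improved by any nonlinear device. In coherent quantum filtering (CQF) and control \cite{JNP,NJP}, the device is itself a quantum system and interacts with the plant without measurements. Its coefficients then obey nonconvex physical realizability constraints. Variational and dynamic programming methods lead to coupled matrix equations \cite{VP11}, but do not readily identify a global optimum. For a field-coupled CQF problem, Vladimirov \cite{V15} showed that a stationary point among linear observers remains stationary under a class of nonlinear perturbations. This is a local result.

Directly coupled observers for closed quantum plants were introduced by Petersen \cite{P14}. Vladimirov and Petersen \cite{VP16} turned their design into an optimization problem for quantum harmonic oscillators (QHOs), in which the discounted mean square of the estimation error is balanced against that of the force exerted on the plant. For time-invariant linear observers of a fixed order, they obtained necessary conditions of optimality as coupled algebraic Lyapunov equations, and left existence and uniqueness open. Their subsequent paper \cite{VP18} adds back-action bounds and a homotopy method for a subclass of observers. Behind these equations lies a more basic question: what is the best compromise between error and back-action that quantum mechanics permits, and which observer achieves it?

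We answer this question for a QHO in a zero-mean Gaussian state whose free growth is dominated by the discounting. The answer holds for every positive penalty weight. We keep the interaction linear in the plant variables, but free the Hilbert space, initial state, Hamiltonian, force and output of the observer, as well as their dependence on time. The resulting problem reduces exactly to a convex problem for matrices of order at most $2n$, and its minimum is attained by a time-varying linear observer with at most $2n$ variables (Theorem~\ref{th:main}). This observer satisfies a differential version of the equations of \cite{VP16} (Theorem~\ref{th:eq}) and is unique in a canonical form (Theorem~\ref{th:uniq}). To our knowledge, no global result of this kind was available for directly coupled observers.

The enlargement of the class of observers is essential to our argument. The minimum found here is a lower bound for the observers of \cite{VP16}, whatever their order, and is also the infimum over nonlinear time-invariant observers. We do not settle the solvability of the algebraic equations of \cite{VP16} for a prescribed order and output matrix.

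Several ingredients come from earlier work. Barnum, Saks and Szegedy \cite{BSS} made the design of quantum query algorithms convex by following reduced density matrices. Belovs and Yolcu \cite{BY,Y} realize such trajectories from a slightly perturbed initial state, and \cite{Y} applies this to finite-dimensional control in discrete time; see also \cite{BR} for continuous-time queries. We use both ideas. Treating the state-input covariance as a decision variable is standard in classical covariance steering \cite{CGP1}. Our bound on the estimation error is an instance of the purification formula for the quantum Fisher information \cite{FI,EMD}. The main new steps are an exact realization of all feasible covariance trajectories by observers of a fixed finite order, and a uniqueness proof in the absence of strict convexity.

Section~\ref{sec:set} defines the observers and the cost. Section~\ref{sec:cvx} derives the convex lower bound, and Section~\ref{sec:real} shows that it is attained. Sections~\ref{sec:eq} and~\ref{sec:uniq} treat the optimality equations and uniqueness. Section~\ref{sec:crit} computes the critical penalty weight, and Section~\ref{sec:order} proves that the order bound is sharp. Section~\ref{sec:fin} deals with finite-level plants, and Section~\ref{sec:conc} concludes.

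\section{DIRECT COUPLING OF A QUANTUM PLANT TO A GENERAL OBSERVER}\label{sec:set}

The plant has a vector $X$ of $n$ self-adjoint variables, in the Schr\"odinger representation on a Hilbert space $\cH_1$, with canonical commutation relations (CCRs) $[X,X^\rT]=2i\Theta_1$. The real antisymmetric matrix $\Theta_1$ is nonsingular. The free Hamiltonian is $\frac12X^\rT KX$, with $K$ real and symmetric, and we put $A:=2\Theta_1K$ and $B:=2\Theta_1$. Given a horizon $\tau>0$, write
$$
\alpha_\tau:=\alpha-\frac1{2\tau}I,\qquad
\bM_\tau\phi:=\frac1\tau\int_0^\infty\re^{-t/\tau}\phi(t)\rd t,\qquad
\bE_\tau:=\bM_\tau\bE
$$
for a square matrix $\alpha$ and a function $\phi$, where $\bE$ is the quantum expectation. The following assumptions are in force throughout Sections~\ref{sec:set}--\ref{sec:order}.
\begin{itemize}
\item[(A1)] The matrix $A_\tau$ is Hurwitz. This holds for every $\tau$ if $K\succeq0$, the case studied in \cite{VP16}.
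\item[(A2)] The initial plant state $\rho_1$ is Gaussian with zero mean and second moments $\Gamma_1:=\bE(XX^\rT)=\Sigma_1+i\Theta_1$.
\end{itemize}

We have in mind total Hamiltonians
\begin{equation}\label{H}
H(t)=\tfrac12X^\rT KX+X^\rT\eta^\circ(t)+H_2(t),
\end{equation}
where $H_2$ and the entries of the force $\eta^\circ$ are arbitrary self-adjoint operators of the observer. The Heisenberg equation of the plant is then
\begin{equation}\label{ode}
\dot X=AX+B\eta .
\end{equation}
To avoid assumptions on the domain of (\ref{H}), we take (\ref{ode}) as the definition.

An \emph{observer} consists of a separable Hilbert space $\cH_2$, a density operator $\rho_2$ on it, unitary operators $\cU(t)$ on $\cH_1\otimes\cH_2$ with $\cU(0)=I$, and vectors $\eta^\circ(t)$, $\zeta^\circ(t)$ of $n$ and $p$ self-adjoint operators on $\cH_2$. The operators
$$
X(t):=\cU(t)^\dagger X\cU(t),\qquad
\eta(t):=\cU(t)^\dagger\eta^\circ(t)\cU(t),\qquad
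\zeta(t):=\cU(t)^\dagger\zeta^\circ(t)\cU(t)
$$
must satisfy (\ref{ode}) in mean square in the state $\rho:=\rho_1\otimes\rho_2$. This means that the entries of $X\sqrt\rho$, $\eta\sqrt\rho$, $\zeta\sqrt\rho$ are locally square integrable functions of time with values in the Hilbert--Schmidt class, and obey the integral form of (\ref{ode}) for all $t\geq0$. No commutation relations are imposed among the entries of $\eta$ and $\zeta$.

The CQF problem is to find
\begin{equation}\label{Z}
\cZ_*:=\inf\cZ,\qquad
\cZ:=\bE_\tau\big(E^\rT E+X^\rT WX+\lambda\eta^\rT\Pi\eta\big),\qquad
E:=S_1X-\zeta,
\end{equation}
where the infimum is over all observers. The real matrices $S_1\in\mathbb R^{p\times n}$, $W\succeq0$, $\Pi\succ0$ and the weight $\lambda>0$ are given. The choice $W=0$ gives the criterion of \cite{VP16}, while $S_1=0$ gives a coherent regulator problem. By (A1), the uncoupled observer $\eta=0$, $\zeta=0$ has a finite cost.

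A \emph{linear observer of order $\nu$} has a vector $\xi$ of $\nu$ variables with a nonsingular CCR matrix $\Theta_2$ and finite second moments, and
$$
\eta=L(t)\xi,\qquad \zeta=S_2(t)\xi,\qquad H_2=\tfrac12\xi^\rT M(t)\xi,
$$
with real, locally square integrable coefficients. Its evolution $\cU$ is the metaplectic lift \cite{dG} of the linear flow of $(X,\xi)$. We call it \emph{canonical} if $M=0$,
$$
\Theta_2=J:=I_{\nu/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},
$$
and $\rho_2$ is the vacuum state, so that $\bE(\xi\xi^\rT)=I+iJ$ at $t=0$.

\section{A CONVEX COVARIANCE CONTROL PROBLEM}\label{sec:cvx}

Let $\Theta$ be a nonsingular CCR matrix and $P$ a real symmetric matrix. If $P+i\Theta\succeq0$, then $P\succ0$. In that case, by Williamson's theorem \cite{dG}, a real congruence brings $\Theta$ to $J$ and $P$ to $\diag_k(\sigma_kI_2)$ with $\sigma_k\geq1$. We call $P$ \emph{pure} for $\Theta$ if all $\sigma_k=1$. This is equivalent to
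\begin{equation}\label{pure}
P=\Theta P^{-1}\Theta^\rT,\qquad P\succ0,
\end{equation}
and also to $P+i\Theta$ being positive semi-definite with rank equal to half its order. Pure matrices form a closed set and are the covariance matrices of pure Gaussian states. If $P$ is pure for $\Theta$ and $\sigma\geq1$, then (\ref{pure}) shows that
\begin{equation}\label{tms}
\begin{bmatrix}\sigma P&\sqrt{\sigma^2-1}\,P\\ \sqrt{\sigma^2-1}\,P&\sigma P\end{bmatrix}
\quad\text{is pure for}\quad\diag(\Theta,-\Theta).
\end{equation}

Apply (\ref{tms}) to each Williamson mode of the plant with $\sigma_k>1$. This gives the usual Gaussian purification \cite{HW} of $\rho_1$ by a reference system, whose variables $X_R$ are constant in time and inaccessible to the observer. The extended vector $x:=[X^\rT\ X_R^\rT]^\rT$ has dimension
\begin{equation}\label{N}
N=2\,\mathrm{rank}\,\Gamma_1,\qquad n\leq N\leq2n.
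\end{equation}
From now on, $\Theta$ is its block-diagonal CCR matrix and $P_0$ is its pure initial covariance matrix. With $\sI:=[I_n\ 0]\in\mathbb R^{n\times N}$, define
$$
\sA:=\sI^\rT A\sI,\quad \sB:=\sI^\rT B=2\Theta\sI^\rT,\quad
\sS:=S_1\sI,\quad \sW:=\sI^\rT W\sI,\quad \Upsilon:=\Theta\sS^\rT .
$$

Consider locally integrable functions $C(t)\in\mathbb R^{N\times n}$ and $G(t)=G(t)^*\in\mathbb C^{n\times n}$, and a locally absolutely continuous real symmetric $P(t)$. The triple $(P,C,G)$ is \emph{feasible} if, almost everywhere,
\begin{equation}\label{feas}
\dot P=\sA P+P\sA^\rT+\sB C^\rT+C\sB^\rT,\qquad P(0)=P_0,\qquad
\begin{bmatrix}P+i\Theta&C\\C^\rT&G\end{bmatrix}\succeq0 .
\end{equation}
The covariance control problem is to minimize
\begin{equation}\label{J}
\cJ(P,C,G):=\bM_\tau\big(f(P)+\Tr(\sW P)+\lambda\Tr(\Pi G)\big),\qquad
f(P):=\Tr(\Upsilon^\rT P^{-1}\Upsilon),
\end{equation}
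over feasible triples. The function $f$ is convex and nonincreasing on positive definite matrices, so the problem is convex. A Schur complement for $f$ turns it into a semidefinite program in continuous time.

\begin{lem}\label{lem:low}
For every observer, the moments $P:=\Re\bE(xx^\rT)$, $C:=\bE(x\eta^\rT)$, $G:=\bE(\eta\eta^\rT)$ form a feasible triple, and $\cZ\geq\cJ(P,C,G)$.
\end{lem}
\begin{proof}
Let $\Psi$ be the tensor product of the above purification of $\rho_1$ and a purification of $\rho_2$. Second moments are inner products of the vectors $x_j\Psi$, $\eta_k\Psi$, $\zeta_k\Psi$. (Inner products are antilinear in the first argument.) The unitary evolution preserves the CCRs, so $\Im\langle x_j\Psi,x_k\Psi\rangle=\Theta_{jk}$. Up to conjugation by $\cU(t)$, the operator $x_j(t)$ acts on a different tensor factor from $\eta_k(t)$ and $\zeta_k(t)$. It therefore has a joint spectral measure with each of them, and
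\begin{equation}\label{real}
\langle x_j\Psi,\eta_k\Psi\rangle\in\mathbb R,\qquad
\langle x_j\Psi,\zeta_k\Psi\rangle\in\mathbb R .
\end{equation}
Hence $C$ is real, and the block matrix in (\ref{feas}) is a Gram matrix. The differential equation follows from $\dot x\Psi=\sA x\Psi+\sB\eta\Psi$.

Now use the real inner product $\Re\langle\cdot,\cdot\rangle$. The vectors $ix_j\Psi$ have the Gram matrix $P$, and (\ref{real}) gives $\Re\langle ix_j\Psi,E_k\Psi\rangle=\Im\langle x_j\Psi,E_k\Psi\rangle=\Upsilon_{jk}$. Projecting each $E_k\Psi$ onto their real span yields $\bE(E^\rT E)\geq f(P)$. The remaining terms of (\ref{Z}) and (\ref{J}) coincide.
\end{proof}

\section{GLOBAL OPTIMALITY OF LINEAR OBSERVERS}\label{sec:real}

For a canonical observer of order $N$, the real covariance matrix $\cP$ of $(x,\xi)$ satisfies
\begin{equation}\label{cP}
\dot\cP=\cA\cP+\cP\cA^\rT,\qquad
\cA:=\begin{bmatrix}\sA&\sB L\\2JL^\rT\sI&0\end{bmatrix},
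\end{equation}
with $\cP(0)=\diag(P_0,I)$. Subscripts $jk$ will denote $N\times N$ blocks. The flow preserves $\vartheta:=\diag(\Theta,J)$, and hence preserves purity for $\vartheta$.

By a \emph{pure trajectory} we mean a pair $(L,\cP)$, with $L$ locally square integrable, which satisfies (\ref{cP}) with any pure initial condition. Its \emph{cost} is the value of (\ref{J}) at
\begin{equation}\label{triple}
P=\cP_{11},\qquad C=\cP_{12}L^\rT,\qquad G=L(\cP_{22}+iJ)L^\rT .
\end{equation}
Purity gives $(\cP^{-1})_{11}=\Theta^{-1}P\Theta^{-\rT}$, that is,
\begin{equation}\label{schur}
\cP_{11}-\cP_{12}\cP_{22}^{-1}\cP_{21}=\Theta^\rT P^{-1}\Theta .
\end{equation}
Consequently, the least squares output matrix
\begin{equation}\label{S2}
S_2=\sS\cP_{12}\cP_{22}^{-1}
\end{equation}
achieves $\bE(E^\rT E)=f(P)$. Thus a pure trajectory starting from $\diag(P_0,I)$ defines a canonical observer with $\cZ=\cJ$.

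The penalty controls the force $L\xi$ but does not directly control $L$, since $\xi$ may become squeezed. The next lemma uses the uncertainty principle to close this gap.

\begin{lem}\label{lem:comp}
(a) For a pure trajectory on $[0,t_1]$, the quantities $\sup\|\cP\|$ and $\int_0^{t_1}\|L\|^2\rd t$ are bounded in terms of the plant data and upper bounds for $t_1$, $\|\cP(0)\|$ and $\int_0^{t_1}\Tr G\,\rd t$.

(b) A sequence of pure trajectories on $[0,\infty)$ with bounded costs and convergent initial conditions has a subsequence along which $\cP$ converges uniformly, and $L$ weakly in $L^2$, on every bounded interval. The limit is a pure trajectory whose cost does not exceed the lower limit of the costs along the subsequence.
\end{lem}
\begin{proof}
Put $a:=\sqrt{\Tr\cP_{11}}$, $b:=\sqrt{\Tr\cP_{22}}$ and $g:=\sqrt{\Tr G}=\sqrt{\Tr(L\cP_{22}L^\rT)}$. For a real unit vector $v$ and $w:=Jv$, the inequality $\cP_{22}+iJ\succeq0$ implies $(v^\rT\cP_{22}v)(w^\rT\cP_{22}w)\geq1$. Hence $\cP_{22}\succeq b^{-2}I$ and $\|L\|\leq bg$. By (\ref{cP}) and the Cauchy--Schwarz inequality,
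$$
\dot a\leq\|A\|a+\|B\|g,\qquad \dot b\leq2\|L\|a\leq2gab .
$$
Gronwall's lemma bounds first $a$, then $b$, and therefore $\int\|L\|^2\rd t$. This proves (a).

In (b), part (a) and $\Pi\succ0$ bound $L$ and $\dot\cP$ in $L^2$ on every bounded interval. Weak compactness, the Arzel\`a--Ascoli theorem and a diagonal argument give the subsequence. Since $\cA$ is affine in $L$, one can pass to the limit in the integral form of (\ref{cP}), and the limit is pure. On a bounded interval, the first two terms in (\ref{J}) converge uniformly. The third is $\lambda$ times the squared Frobenius norm of $\sqrt\Pi L\sqrt{\cP_{22}}$, which converges weakly in $L^2$. The cost over that interval is therefore lower semicontinuous. All terms are nonnegative, so the claim follows by letting the interval grow.
\end{proof}

\begin{lem}\label{lem:real}
For every feasible triple with $\cJ(P,C,G)<\infty$, there is a canonical observer of order $N$ such that $\cP_{11}=P$, $\cP_{12}L^\rT=C$ and $\cZ\leq\cJ(P,C,G)$.
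\end{lem}
\begin{proof}
Suppose a pure matrix $\cP$ has $\cP_{11}+i\Theta\succ0$. Since $\cP+i\vartheta$ has rank $N$, the Schur complement of this block vanishes:
\begin{equation}\label{inv}
\cP_{22}+iJ=\cP_{21}(\cP_{11}+i\Theta)^{-1}\cP_{12}.
\end{equation}
It follows that $\det\cP_{12}\neq0$, because a real null vector of $\cP_{12}$ would be annihilated by $\cP_{22}\succ0$.

For $\eps>0$, let $P_\eps(t):=P(t)+\eps\re^{t\sA}P_0\re^{t\sA^\rT}$. The triple $(P_\eps,C,G)$ satisfies (\ref{feas}), except that $P_\eps(0)=(1+\eps)P_0$. Moreover, $P_\eps+i\Theta\succ0$. By (A1) and the monotonicity of $f$,
$$
\cJ(P_\eps,C,G)\leq\cJ(P,C,G)+O(\eps).
$$
Use (\ref{tms}) with $P_0$ and $\sigma=1+\eps$, followed by a fixed congruence of the second block taking $(P_0,-\Theta)$ to $(I,J)$. This gives matrices $\cP^\eps(0)$ which are pure for $\vartheta$, have the first block $P_\eps(0)$, and tend to $\diag(P_0,I)$ as $\eps\to0$.

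Starting from $\cP^\eps(0)$, solve (\ref{cP}) with the feedback
$$
L:=(\cP_{12}^{-1}C)^\rT .
$$
The function $C$ is locally square integrable by (\ref{feas}). The right-hand side is thus locally Lipschitz on the open set $\{\det\cP_{12}\neq0\}$, with a locally integrable constant, and there is a maximal solution on some interval $[0,t_1)$. It is pure. Since $\cP_{12}L^\rT=C$, its first block solves the same initial value problem as $P_\eps$, so $\cP_{11}=P_\eps$. By (\ref{inv}) and (\ref{feas}),
$$
L(\cP_{22}+iJ)L^\rT=C^\rT(P_\eps+i\Theta)^{-1}C\preceq G .
$$
If $t_1$ were finite, Lemma~\ref{lem:comp}(a) would give $\dot\cP\in L^2(0,t_1)$. Then $\cP$ would have a pure limit at $t_1$ with the first block $P_\eps(t_1)$. This limit has $\det\cP_{12}\neq0$, contrary to maximality.

We have obtained pure trajectories on $[0,\infty)$ with costs at most $\cJ(P,C,G)+O(\eps)$. Let $\eps\to0$ and apply Lemma~\ref{lem:comp}(b). The limit starts from $\diag(P_0,I)$ and satisfies $\cP_{11}=P$ and $\cP_{12}L^\rT=C$. Together with (\ref{S2}), it is the required observer.
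\end{proof}

\begin{thm}\label{th:main}
Under (A1) and (A2), the covariance control problem (\ref{feas}), (\ref{J}) has a solution, and its minimum equals $\cZ_*$. The infimum (\ref{Z}) over all observers is attained by a canonical linear observer of order $N=2\,\mathrm{rank}(\Sigma_1+i\Theta_1)\leq2n$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:low} gives $\inf\cJ\leq\cZ_*<\infty$. Realize a minimizing sequence for $\cJ$ by Lemma~\ref{lem:real}, and apply Lemma~\ref{lem:comp}(b). The limit is a canonical observer of order $N$ with $\cZ\leq\inf\cJ$. Hence $\cZ=\cZ_*=\inf\cJ$, and its moments minimize $\cJ$.
\end{proof}

\begin{cor}\label{cor}
(a) The observer of Theorem~\ref{th:main} minimizes the worst-case cost over all initial plant states, Gaussian or not, with second moments $\Gamma_1$.

(b) The infimum of $\cZ$ over observers with time-independent $H$, $\eta^\circ$ and $\zeta^\circ$ is also $\cZ_*$.
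\end{cor}
\begin{proof}
The cost of a linear observer with given coefficients is a monotone linear function of the joint initial second moments. The optimal observer therefore costs $\cZ_*$ in every state considered in (a), while no observer costs less in the Gaussian one.

For (b), we use Howland's clock construction \cite{How}. Extend the optimal $L$ and $S_2$ by zero to negative times, and let $\cU(t,s)$ be the corresponding propagator. Add to the observer a particle on the line with position $q$, and put $H_2:=-i\partial_q$, $\eta^\circ:=L(q)\xi$, $\zeta^\circ:=S_2(q)\xi$. The Hamiltonian (\ref{H}) is realized as the generator of the unitary group $\phi(q)\mapsto\cU(q,q-t)\phi(q-t)$. Let the initial wave function of the particle be supported in $[-\delta,0]$. The cost is then an average, over $d\in[0,\delta]$, of the costs of the linear observer switched on at time $d$. Since $\re^{dA}\Sigma_1\re^{dA^\rT}\preceq(1+O(\delta))\Sigma_1$, each of these is at most $\cZ_*+O(\delta)$.
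\end{proof}

\section{EQUATIONS FOR THE OPTIMAL OBSERVER}\label{sec:eq}

For a canonical observer of order $N$ with a finite cost, let $\Phi(s,t)$ be the transition matrix of $\cA$, and define the observability Gramian
$$
\cQ(t):=\int_t^\infty\re^{-(s-t)/\tau}\Phi(s,t)^\rT\cC(s)^\rT\cC(s)\Phi(s,t)\rd s,\qquad
\cC:=\begin{bmatrix}\sS&-S_2\\ \sqrt\sW&0\\0&\sqrt{\lambda\Pi}L\end{bmatrix}.
$$
The integral converges because $\cP(t)\succ0$ and $\Tr(\cQ(t)\cP(t))\leq\tau\re^{t/\tau}\cZ$. It satisfies
\begin{equation}\label{cQ}
-\dot\cQ=\cA_\tau^\rT\cQ+\cQ\cA_\tau+\cC^\rT\cC .
\end{equation}
As in \cite{VP16}, the product $\cE:=\cQ\cP$ is called the Hankelian.

\begin{thm}\label{th:eq}
Every optimal canonical observer of order $N$ satisfies, almost everywhere, (\ref{S2}) and
\begin{equation}\label{L}
L=\frac2\lambda\Pi^{-1}\sI\,(\Theta\cE_{12}-\cE_{21}^\rT J)\,\cP_{22}^{-1}.
\end{equation}
After a modification on a null set, $L$, $S_2$, $\cP$ and $\cQ$ are real analytic on $[0,\infty)$.
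\end{thm}
\begin{proof}
Since $\cP_{22}\succ0$, the matrix (\ref{S2}) is the only minimizer of the error. Keep the function $S_2$ fixed, and vary $L$ in a bounded direction $\delta L$ supported in $[0,t_1]$. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product,
$$
\tau\cZ=\int_0^{t_1}\re^{-t/\tau}\langle\cC^\rT\cC,\cP\rangle\rd t+\re^{-t_1/\tau}\langle\cQ(t_1),\cP(t_1)\rangle,
$$
and $\cQ(t_1)$ is unaffected by the variation. The cost is therefore finite and differentiable along it. Integration by parts, using (\ref{cP}) and (\ref{cQ}), gives
$$
\delta\cZ=2\bM_\tau\big(\langle\cE,\delta\cA\rangle+\lambda\langle\Pi L\cP_{22},\delta L\rangle\big)
=2\bM_\tau\big\langle\lambda\Pi L\cP_{22}-2\sI(\Theta\cE_{12}-\cE_{21}^\rT J),\delta L\big\rangle,
$$
which proves (\ref{L}). Substituting (\ref{S2}) and (\ref{L}) into (\ref{cP}) and (\ref{cQ}) yields an autonomous system for $(\cP,\cQ)$. Its right-hand side is rational and has no poles where $\cP_{22}\succ0$, so the solution is analytic, including at $t=0$.
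\end{proof}

Formula (\ref{L}) is the coupling formula of \cite{VP16}, now valid at each instant. When the plant-observer correlation is nondegenerate, the convex problem gives a more familiar structure. Let $\widehat x:=\cP_{12}\cP_{22}^{-1}\xi$ be the least squares estimate of $x$. By (\ref{schur}), its real covariance matrix is $D:=P-\Theta P^{-1}\Theta^\rT$. Put $\sR:=\frac1\lambda\sB\Pi^{-1}\sB^\rT$.

\begin{thm}\label{th:ric}
Suppose an optimal canonical observer of order $N$ has $P+i\Theta\succ0$ on $[t_0,t_1]$. Then, on this interval,
$$
\zeta=\sS\widehat x,\qquad \eta=-\frac1\lambda\Pi^{-1}\sB^\rT Q\,\widehat x
$$
for a real symmetric $Q(t)$ such that
\begin{align}
\dot P&=\sA P+P\sA^\rT-\sR QD-DQ\sR,\nonumber\\
-\dot Q&=\sA_\tau^\rT Q+Q\sA_\tau+\sW-Q\sR Q-P^{-1}\Theta(\sS^\rT\sS+Q\sR Q)\Theta^\rT P^{-1}.\label{ric}
\end{align}
\end{thm}
\begin{proof}
The least admissible $G$ is $C^\rT(P+i\Theta)^{-1}C$, and the real part of $(P+i\Theta)^{-1}$ is $D^{-1}$. On $[t_0,t_1]$, the running cost thus reduces to the smooth function
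$$
\ell(P,C):=f(P)+\Tr(\sW P)+\lambda\Tr(\Pi C^\rT D^{-1}C).
$$
With $\Lambda:=\lambda D^{-1}C\Pi C^\rT D^{-1}$, its derivatives are
$$
\partial_C\ell=2\lambda D^{-1}C\Pi,\qquad
\partial_P\ell=\sW-\Lambda-P^{-1}\Theta(\sS^\rT\sS+\Lambda)\Theta^\rT P^{-1}.
$$
A continuous variation $\delta C$ on $[t_0,t_1]$ determines $\delta P$ linearly through (\ref{feas}), with $\delta P(t_0)=0$. If also $\delta P(t_1)=0$, then its small multiples of either sign are feasible, and the first variation of the cost vanishes. A linear functional which vanishes on the kernel of a linear map factors through that map. Hence there is a symmetric $Q_1$ such that
$$
\int_{t_0}^{t_1}\re^{-t/\tau}\delta\ell\,\rd t+\re^{-t_1/\tau}\langle Q_1,\delta P(t_1)\rangle=0
\quad\text{for all }\delta C .
$$
Define $Q$ by $-\dot Q=\sA_\tau^\rT Q+Q\sA_\tau+\partial_P\ell$ and $Q(t_1)=Q_1$. Integration by parts gives $\partial_C\ell+2Q\sB=0$. Thus $C=-\frac1\lambda DQ\sB\Pi^{-1}$ and $\Lambda=Q\sR Q$, which yields both differential equations. Finally, $\cP_{12}$ is nonsingular by (\ref{inv}), so $\eta=C^\rT\cP_{21}^{-1}\xi=C^\rT D^{-1}\widehat x$. The formula for $\zeta$ is (\ref{S2}).
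\end{proof}

Equation (\ref{ric}) differs from the Riccati equation of the classical discounted regulator only by its last term, which is quadratic in the CCR matrix.

\section{UNIQUENESS OF THE OPTIMAL OBSERVER}\label{sec:uniq}

The functional (\ref{J}) is not strictly convex. We show instead that the average of two different optima would contain a classical random force which does not help the estimation. Removing this force would lower the cost.

\begin{thm}\label{th:uniq}
Under (A1) and (A2), any two optimal canonical observers of order $N$ are related by $(L,S_2)\mapsto(LT^\rT,S_2T^\rT)$, where $T$ is a constant orthogonal symplectic matrix. The problem (\ref{feas}), (\ref{J}) has exactly one solution, up to null sets. In particular, all optimal observers, linear or not, have the same moments $(P,C,G)$.
\end{thm}
\begin{proof}
Label two optimal canonical observers by $k=a,b$, and take their analytic versions. Factorize $\diag(P_0,I)+i\vartheta=\cV_0\cV_0^*$ with $\cV_0\in\mathbb C^{2N\times N}$, and put
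$$
\cV_k:=\begin{bmatrix}V_k\\Y_k\end{bmatrix}:=\Phi_k(t,0)\cV_0,\qquad U_k:=L_kY_k .
$$
These functions are analytic, $\cV_k\cV_k^*=\cP_k+i\vartheta$, and
\begin{equation}\label{VY}
\dot V_k=\sA V_k+\sB U_k,\qquad \dot Y_k=2JL_k^\rT\sI V_k .
\end{equation}
The moments (\ref{triple}) are $P_k+i\Theta=V_kV_k^*$, $C_k=V_kU_k^*$ and $G_k=U_kU_k^*$. By convexity, their average $(P,C,G)$ is also optimal. It has the same factorization, with $V:=[V_a\ V_b]/\sqrt2$ and $U:=[U_a\ U_b]/\sqrt2$. Let $\Delta:=P_a-P_b=V_aV_a^*-V_bV_b^*$.

\emph{Step 1: consequences of optimality.} We must have $f(P)=\frac12(f(P_a)+f(P_b))$ for all $t$. The convex function $\theta\mapsto f(P+\theta\Delta)$ is then affine on $[-\frac12,\frac12]$. Its second derivative at zero is $2\|P^{-1/2}\Delta P^{-1}\Upsilon\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Hence
\begin{equation}\label{flat}
\Delta P^{-1}\Upsilon=0 .
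\end{equation}
Next, let $V^+$ be the Moore--Penrose inverse. Replacing $U$ by $UV^+V$ in the factorization preserves $P$, $C$ and feasibility, and subtracts $U(I-V^+V)U^*\succeq0$ from $G$. Since $\Pi\succ0$, optimality forces $U=UV^+V$ almost everywhere. Choose an open interval $\mathcal I$ on which $V$ has its maximal rank. There, $F:=UV^+$ is continuous, and
\begin{equation}\label{F}
U_k=FV_k,\qquad \dot V_k=(\sA+\sB F)V_k,\qquad k=a,b.
\end{equation}
The matrix $F\Delta=(C_a-C_b)^\rT$ is real. Therefore, on $\mathcal I$,
\begin{equation}\label{Delta}
(\Im F)\Delta=0,\qquad
\dot\Delta=(\sA+\sB\,\Re F)\Delta+\Delta(\sA+\sB\,\Re F)^\rT .
\end{equation}

\emph{Step 2: $\Delta=0$ on $\mathcal I$.} Suppose $\Delta(t_0)\neq0$ for some $t_0\in\mathcal I$. Take a real vector $v_0\neq0$ in its range, and solve $\dot v=(\sA+\sB\,\Re F)v$ on $\mathcal I$ with $v(t_0)=v_0$. By (\ref{Delta}), $v(t)$ stays in the range of $\Delta(t)$. Thus $(\Im F)v=0$ and $\dot v=(\sA+\sB F)v$. The range of $\Delta$ lies in that of $V$, so $v_0=V(t_0)c$ for a complex vector $c$. Rescaling $v_0$, we may assume $|c|\leq1$. By (\ref{F}), $v=Vc$ throughout $\mathcal I$.

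Now define $v:=Vc$ and $u:=Uc$ on all of $[0,\infty)$, so that $\dot v=\sA v+\sB u$. On $\mathcal I$, both $v$ and $u=Fv$ are real, and $v^\rT P^{-1}\Upsilon=0$ by (\ref{flat}). By analyticity, these three properties hold for all $t\geq0$. The vector $v(0)$ is in the range of $P_0+i\Theta$, and (\ref{pure}) gives
\begin{equation}\label{ann}
(I-i\Theta P_0^{-1})(P_0+i\Theta)=0 .
\end{equation}
Hence $(I-i\Theta P_0^{-1})v(0)=0$. Taking real parts, we get $v(0)=0$. Since $v$ is not identically zero, neither is $u$.

The triple $(P-vv^\rT,\,C-vu^\rT,\,G-uu^\rT)$ satisfies the differential equation and initial condition in (\ref{feas}). It is feasible, because its block matrix equals
$$
\begin{bmatrix}V\\U\end{bmatrix}(I-cc^*)\begin{bmatrix}V\\U\end{bmatrix}^*\succeq0 .
$$
The identity $(P-vv^\rT)P^{-1}\Upsilon=\Upsilon$ shows that $f(P-vv^\rT)=f(P)$. The cost has therefore dropped by $\bM_\tau(v^\rT\sW v+\lambda u^\rT\Pi u)>0$, a contradiction.

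\emph{Step 3: equivalence of the observers.} For $t_0\in\mathcal I$, the equality $V_aV_a^*=V_bV_b^*$ gives $V_b(t_0)=V_a(t_0)O$ with a unitary matrix $O$. By (\ref{F}) and analyticity, $V_b=V_aO$ for all $t\geq0$. The $2N$ rows of $\cV_aO$ have the real Gram matrix $\cP_a\succ0$, so they form a basis of $\mathbb C^N$ over $\mathbb R$. Hence
$$
Y_b=T_1V_aO+TY_aO
$$
with real analytic matrices $T_1(t)$ and $T(t)$. From $0=\Im(Y_bV_b^*)=T_1\Theta$ we get $T_1=0$. Differentiating $Y_b=TY_aO$ by (\ref{VY}), and comparing coefficients in this basis, gives $\dot T=0$ and $JL_b^\rT=TJL_a^\rT$. At $t=0$, the relation $Y_bY_b^*=TY_aY_a^*T^\rT$ reads $I+iJ=T(I+iJ)T^\rT$. Thus $T$ is orthogonal and symplectic, it commutes with $J$, and $L_b=L_aT^\rT$. The relation between the output matrices follows from (\ref{S2}). In particular, $P_a=P_b$ and $C_a=C_b$.

Finally, by Lemma~\ref{lem:real}, the pair $(P,C)$ of any solution of the convex problem comes from an optimal canonical observer of order $N$, and is therefore unique. Feasibility requires $G\succeq C^\rT(P+i\Theta)^+C$, and optimality forces equality. The last assertion follows from Lemma~\ref{lem:low}.
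\end{proof}

\section{THE CRITICAL BACK-ACTION PENALTY}\label{sec:crit}

Suppose the initial plant state is invariant under the free dynamics: $A\Sigma_1+\Sigma_1A^\rT=0$. The uncoupled observer then costs $\cZ_0:=\Tr((S_1^\rT S_1+W)\Sigma_1)$. Let $Q_0$ solve $A_\tau^\rT Q_0+Q_0A_\tau+S_1^\rT S_1+W=0$, and define
$$
Z(s):=-2i(sI-A)^{-1}\Gamma_1,\qquad
\Xi:=Z^*S_1^\rT S_1Z-Z^*Q_0B-B^\rT Q_0Z .
$$

\begin{thm}\label{th:crit}
For an invariant zero-mean Gaussian plant state, $\cZ_*=\cZ_0$ if and only if
$$
\lambda\geq\lambda_c:=\sup_{\Re s=1/(2\tau)}\lambda_{\max}\big(\Pi^{-1/2}\Xi(s)\Pi^{-1/2}\big).
$$
\end{thm}
\begin{proof}
Take any observer with a finite cost, and let $\Psi$ be as in Lemma~\ref{lem:low}. The matrix $P^0(t):=\re^{t\sA}P_0\re^{t\sA^\rT}$ is pure, has the plant block $\Sigma_1$, and satisfies $\Theta P^0(t)^{-1}=\re^{t\sA}\Theta P_0^{-1}\re^{-t\sA}$. Consider the columns of Hilbert space vectors
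$$
u:=\eta\Psi,\qquad z:=\sI\big(I+i\Theta P^0(t)^{-1}\big)x\Psi .
$$
By (\ref{ann}), $\|z(0)\|=0$. Since $\Theta(P^0)^{-1}\Theta=-P^0$, differentiation gives
\begin{equation}\label{z}
\dot z=Az-2i\Gamma_1u,\qquad z(0)=0 .
\end{equation}
By (\ref{real}), the real parts of inner products with the entries of $u$ and $\zeta\Psi$ do not change when $X\Psi$ is replaced by $z$.

By (A1) and the finiteness of the cost, $\re^{-t/(2\tau)}X\Psi$ is square integrable and tends to zero. Integrating the derivative of $\re^{-t/\tau}\bE(X^\rT Q_0X)$ therefore gives
$$
\bE_\tau\big(X^\rT(S_1^\rT S_1+W)X\big)=\cZ_0+2\bE_\tau(X^\rT Q_0B\eta).
$$
Completing the square, we obtain the exact identity
\begin{equation}\label{id}
\cZ-\cZ_0=\bM_\tau\|\zeta\Psi-S_1z\|^2+\mathfrak q(u),\qquad
\mathfrak q(u):=\bM_\tau\big(\lambda\langle u,\Pi u\rangle+2\Re\langle z,Q_0Bu\rangle-\|S_1z\|^2\big).
\end{equation}
By (\ref{z}) and the Plancherel theorem,
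$$
\mathfrak q(u)=\frac1{2\pi\tau}\int_{-\infty}^{\infty}
\big\langle\widetilde u(s),(\lambda\Pi-\Xi(s))\widetilde u(s)\big\rangle\rd\omega,\qquad s=\frac1{2\tau}+i\omega,
$$
where $\widetilde u$ is the Laplace transform. Hence $\lambda\geq\lambda_c$ implies $\cZ\geq\cZ_0$.

Now let $\lambda<\lambda_c$. Then $w_0^*(\lambda\Pi-\Xi(s_0))w_0<0$ for some $w_0\in\mathbb C^n$ and $s_0$ on the line. The form $\mathfrak q$ is negative at $\re^{(s_0-\delta)t}w_0$ for small $\delta>0$, since the squared modulus of its transform is proportional to a Poisson kernel concentrating at $s_0$. By density, $\mathfrak q(w)<0$ for a continuous compactly supported $w(t)\in\mathbb C^n$. Let $z_w$ be the response of (\ref{z}) to $w$, and take the canonical observer of order $2$ with
$$
L=\eps\,[\Re w\ \ \Im w],\qquad S_2=\eps S_1[\Re z_w\ \ \Im z_w].
$$
In the vacuum, $e:=\xi_1(0)\Psi$ is a unit vector and $\xi_2(0)\Psi=ie$. Also, $\xi(t)\Psi=\xi(0)\Psi+O(\eps)$ uniformly in $t$. Up to $O(\eps^2)$ in the discounted $L^2$ norm, we thus have $u=\eps we$, $z=\eps z_we$ and $\zeta\Psi=S_1z$. By (\ref{id}), $\cZ-\cZ_0=\eps^2\mathfrak q(w)+O(\eps^3)<0$ for small $\eps>0$.
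\end{proof}

\section{THE CASE OF AN ISOTROPIC PLANT}\label{sec:order}

Consider the data
\begin{equation}\label{ex}
\Theta_1=J,\quad K=W=0,\quad \Sigma_1=\sigma I_n,\quad \sigma>1,\quad S_1=\Pi=I_n,\quad\tau=1,
\end{equation}
for which $N=2n$. Here $Q_0=I$ and $\Xi(s)=4\sigma\Gamma_1/|s|^2$ on the line $\Re s=\frac12$, so $\lambda_c=16\sigma(\sigma+1)$. This example shows that the equally dimensioned observers emphasized in \cite{VP16} do not suffice in general, even when they are time-varying.

\begin{thm}\label{th:order}
For the data (\ref{ex}) and all sufficiently small $\lambda>0$, the optimal $P$ satisfies $P+i\Theta\succ0$ except at isolated instants. Every optimal linear observer then has order at least $2n$.
\end{thm}
\begin{proof}
Reversing the signs of the plant, reference and force variables of one mode preserves the convex problem. By Theorem~\ref{th:uniq}, its solution splits over the modes. It therefore suffices to prove the first assertion for $n=2$. Put $h:=\ln(1/\lambda)$.

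We first bound $\cZ_*$ from above, using a canonical observer with two modes. On $[0,\sqrt\lambda]$, take $L=\frac\pi{4\sqrt\lambda}[I_2\ \ 0]$. This exchanges the plant with the first vacuum mode at a cost $O(\sqrt\lambda)$. Afterwards, take $L=\frac12\dot\theta\,[0\ \ \diag(1,-1)]$, where $\sinh2\theta=4(t-\sqrt\lambda)/\sqrt\lambda$. The plant and the second mode are then in a two-mode squeezed state, with
$$
f(P)=\frac2{\cosh2\theta},\qquad
\lambda\Tr G=\frac\lambda2\dot\theta^2\cosh2\theta=\frac2{\cosh2\theta}.
$$
Consequently,
\begin{equation}\label{up}
\cZ_*\leq O(\sqrt\lambda)+\int_0^\infty\frac{4\re^{-t}\rd t}{\sqrt{1+16t^2/\lambda}}
=\big(\tfrac12+o(1)\big)\sqrt\lambda\,h .
\end{equation}

Use the purification (\ref{tms}), so that $\Theta=\diag(J,-J)$. Rotating the plant, reference and force variables by the same $\re^{\phi J}$ preserves the convex problem. By uniqueness, the optimal covariance has the form
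$$
P=\begin{bmatrix}aI_2&c_1I_2+c_2J\\c_1I_2-c_2J&\sigma I_2\end{bmatrix},\qquad a\geq1 .
$$
With $\gamma:=a\sigma-c_1^2-c_2^2$, we have
$$
f(P)=\frac{2\sigma}\gamma,\qquad
\det(P+i\Theta)=(\gamma-a+\sigma-1)(\gamma+a-\sigma-1).
$$
Suppose the determinant vanishes identically. By analyticity, so does one of the factors. If it is the second, then $\gamma\leq\sigma$ and $\cZ_*\geq2$, contrary to (\ref{up}). If it is the first, then $\gamma\leq a$. The Cauchy--Schwarz inequality in (\ref{feas}) gives $\dot a^2\leq8a\Tr G$, so the running cost is at least
$$
\frac{2\sigma}a+\frac{\lambda\dot a^2}{8a}\geq\sqrt{\lambda\sigma}\,\frac{|\dot a|}a .
$$
Let $t_1\leq\infty$ be the first time at which $a$ reaches $a_1:=1/(\sqrt\lambda h^2)$. Then $\cZ_*\geq2\sigma(1-\re^{-t_1})\sqrt\lambda h^2$, and (\ref{up}) forces $t_1=O(1/h)$. It follows that
$$
\cZ_*\geq\re^{-t_1}\sqrt{\lambda\sigma}\,\ln\frac{a_1}\sigma
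=\big(\tfrac12\sqrt\sigma+o(1)\big)\sqrt\lambda\,h ,
$$
which contradicts (\ref{up}) for small $\lambda$. The analytic function $\det(P+i\Theta)$ therefore has only isolated zeros.

Return to general $n$, and let a linear observer of order $\nu$ be optimal. By Williamson's theorem, the real part of its initial second-moment matrix dominates a pure matrix. Passing to the corresponding pure Gaussian state cannot increase the cost. The matrix of second moments of $(x,\xi)$ then has rank $n+\nu/2$ at all times. By Theorem~\ref{th:uniq}, it contains the block $P+i\Theta$, which has rank $2n$ at some time. Hence $\nu\geq2n$.
\end{proof}

\section{FINITE-LEVEL PLANTS AND NONCOMMUTATIVE TRANSPORT}\label{sec:fin}

An exact convex reduction also exists without linear dynamics or Gaussian states. Let the plant live on $\mathbb C^d$, with a Hamiltonian $H_1$, an arbitrary initial state $\rho_1$, Hermitian coupling operators $X_1,\ldots,X_n$, and Hermitian operators $Y_1,\ldots,Y_p$ to be estimated. The observer is prepared independently, and the total Hamiltonian is $H_1+H_2(t)+\sum_jX_j\eta_j^\circ(t)$. In this section, $H_2$, $\eta_j^\circ$ and $\zeta_k^\circ$ are bounded self-adjoint operators on any separable Hilbert space, strongly measurable in time and with locally square integrable norms. The cost is
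\begin{equation}\label{Zfin}
\bE_\tau\Big(\sum_k(Y_k-\zeta_k)^2+\lambda\sum_j\eta_j^2\Big).
\end{equation}

Let $\varrho_0$ be a rank-one projector purifying $\rho_1$ on $\mathbb C^m$, where $m:=d\,\mathrm{rank}\rho_1$. For a density matrix $\varrho$ with eigenvalues $p_a$, and Hermitian matrices $Y$, $\mu$ written in its eigenbasis, put
$$
\mathcal F(\varrho,Y):=2\sum_{p_a+p_b>0}\frac{(p_a-p_b)^2}{p_a+p_b}|Y_{ab}|^2,\qquad
\cN(\varrho,\mu):=\Tr(\mu\varrho^+\mu),
$$
with $\cN:=\infty$ unless the range of $\mu$ lies in that of $\varrho$. The function $\mathcal F$ is the quantum Fisher information. The function $\cN$ is jointly convex, by a Schur complement representation. Entrywise minimization gives
\begin{equation}\label{qfi}
\tfrac14\mathcal F(\varrho,Y)=\min_{\kappa=\kappa^*}\big(\Tr(\varrho Y^2)-2\Tr(Y\kappa)+\cN(\varrho,\kappa)\big).
\end{equation}
The minimizer is $\kappa_{ab}=\frac{2p_ap_b}{p_a+p_b}Y_{ab}$, with $0/0:=0$. It depends continuously on $\varrho$ and satisfies $\cN(\varrho,\kappa)\leq\Tr(\varrho Y^2)$.

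\begin{thm}\label{th:fin}
The infimum of (\ref{Zfin}) over these observers equals the infimum of the convex functional
\begin{equation}\label{bridge}
\bM_\tau\Big(\frac14\sum_k\mathcal F(\varrho,Y_k)+\lambda\sum_j\cN(\varrho,\mu_j)\Big)
\end{equation}
over locally absolutely continuous density matrices $\varrho(t)$ and locally integrable Hermitian $\mu_j(t)$ such that
\begin{equation}\label{cont}
\dot\varrho=-i[H_1,\varrho]-i\sum_j[X_j,\mu_j],\qquad\varrho(0)=\varrho_0 .
\end{equation}
The infimum is approached by observers with $m\leq d^2$ levels.
\end{thm}
\begin{proof}
Purify the observer, and identify the joint state vector with a Hilbert--Schmidt operator $\psi$ with values in $\mathbb C^m$. Plant operators act on the left. The operators $H_2$, $\eta_j^\circ$, $\zeta_k^\circ$ act on the right by their transposes $h_0$, $h_j$, $g_k$, so that
\begin{equation}\label{schr}
i\dot\psi=H_1\psi+\psi h_0+\sum_jX_j\psi h_j .
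\end{equation}
Then $\varrho:=\psi\psi^*$ and $\mu_j:=\psi h_j\psi^*$ satisfy (\ref{cont}). Since $\psi^*\varrho^+\psi$ is an orthogonal projector, $\|\psi h\|_{\rm F}^2\geq\cN(\varrho,\psi h\psi^*)$ for self-adjoint $h$, with equality if $\psi$ is invertible. Together with (\ref{qfi}), this gives $\|Y_k\psi-\psi g_k\|_{\rm F}^2\geq\frac14\mathcal F(\varrho,Y_k)$. Hence (\ref{Zfin}) is at least (\ref{bridge}).

Conversely, take a solution of (\ref{cont}) for which (\ref{bridge}) has a finite value $\cJ$, and let $\kappa_k(t)$ be the minimizers in (\ref{qfi}). For $0<\eps<1$, put
$$
\varrho^\eps:=(1-\eps)\varrho+\frac\eps mI,\qquad
\mu_j^\eps:=(1-\eps)\mu_j,\qquad \kappa_k^\eps:=(1-\eps)\kappa_k .
$$
Let the $m\times m$ matrix $\psi$ solve
$$
i\dot\psi=\Omega\psi,\qquad \psi(0)=\sqrt{\varrho^\eps(0)},\qquad
\Omega:=H_1+\sum_jX_j\mu_j^\eps(\varrho^\eps)^{-1}.
$$
Both $\psi\psi^*$ and $\varrho^\eps$ solve $i\dot R=\Omega R-R\Omega^*$ with the same initial condition, so they coincide. Define
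$$
h_0:=0,\qquad h_j:=\psi^{-1}\mu_j^\eps(\psi^*)^{-1},\qquad g_k:=\psi^{-1}\kappa_k^\eps(\psi^*)^{-1}.
$$
Then $\psi$ solves (\ref{schr}). By the equality case above and the convexity of $\cN$, the cost along $\psi$ is at most $\cJ+O(\eps)$.

The state $\psi(0)$ is entangled, so we run the same observer from the product state $\psi'(0):=\varrho_0$ instead. By unitarity, $\|\psi'(t)-\psi(t)\|_{\rm F}^2=\|\varrho_0-\sqrt{\varrho^\eps(0)}\|_{\rm F}^2\leq2\eps$. The square roots of the two costs thus differ by at most the square root of
\begin{equation}\label{err}
2\eps\,\bM_\tau\Big(\sum_k(\|Y_k\|+\|g_k\|)^2+\lambda\sum_j\|h_j\|^2\Big).
\end{equation}
Since $\psi$ is $\sqrt{\varrho^\eps}$ times a unitary matrix, for almost every $t$ we have
$$
\eps\|h_j\|_{\rm F}^2=\sum_{p_a,p_b>0}\frac{\eps(1-\eps)^2|(\mu_j)_{ab}|^2}{p_a^\eps p_b^\eps},\qquad
p_a^\eps:=(1-\eps)p_a+\frac\eps m .
$$
This tends to zero with $\eps$ and is bounded by $m\cN(\varrho,\mu_j)$. The same holds for $g_k$, with $\kappa_k$ in place of $\mu_j$. By dominated convergence, (\ref{err}) tends to zero.
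\end{proof}

Equation (\ref{cont}) is a noncommutative continuity equation, and $\sum_j\cN(\varrho,\mu_j)$ is a transport action of the kind studied in \cite{CM,CGT}, here built on the harmonic mean. A transport action plus a Fisher information is the fluid-dynamic form of the classical Schr\"odinger bridge problem \cite{CGP2}. Theorem~\ref{th:fin} gives both terms of this quantum analogue an operational meaning, as the back-action and the error of an observer.

\section{CONCLUSION}\label{sec:conc}

For a Gaussian QHO satisfying (A1) and (A2), we have reduced the discounted CQF problem over all observers coupled linearly to the plant variables to a convex covariance control problem. Its unique solution is realized by an analytic time-varying linear observer of order at most $2n$, and this order is needed in general. We have also obtained equations for the optimum, the critical penalty for invariant states, and an exact transport formula for finite-level plants. The optimal cost for a specified non-Gaussian state of a QHO, and error bounds for discretizations of the convex problem, are not addressed here.

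\begin{thebibliography}{99}
\bibitem{KS} H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}, Wiley, New York, 1972.
\bibitem{JNP} M.~R.~James, H.~I.~Nurdin and I.~R.~Petersen, $H^\infty$ control of linear quantum stochastic systems, \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.
\bibitem{NJP} H.~I.~Nurdin, M.~R.~James and I.~R.~Petersen, Coherent quantum LQG control, \emph{Automatica}, vol.~45, 2009.
\bibitem{VP11} I.~G.~Vladimirov and I.~R.~Petersen, A dynamic programming approach to finite-horizon coherent quantum LQG control, arXiv:1105.1574, 2011.
\bibitem{V15} I.~G.~Vladimirov, Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem, arXiv:1506.07653, 2015.
\bibitem{P14} I.~R.~Petersen, A direct coupling coherent quantum observer, arXiv:1408.0399, 2014.
\bibitem{VP16} I.~G.~Vladimirov and I.~R.~Petersen, Directly coupled observers for quantum harmonic oscillators with discounted mean square cost functionals and penalized back-action, arXiv:1602.06498, 2016.
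\bibitem{VP18} I.~G.~Vladimirov and I.~R.~Petersen, Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action, arXiv:1809.00389, 2018.
\bibitem{BSS} H.~Barnum, M.~Saks and M.~Szegedy, Quantum query complexity and semi-definite programming, \emph{Proc. 18th IEEE Conf. Computational Complexity}, 2003.
\bibitem{BY} A.~Belovs and D.~Yolcu, One-way ticket to Las Vegas and the quantum adversary, \emph{Conference on Quantum Information Processing}, 2023.
\bibitem{Y} D.~Yolcu, The adversary bound revisited: from optimal query algorithms to optimal control, arXiv:2211.16293, 2022.
\bibitem{BR} M.~Brandeho and J.~Roland, A universal adiabatic quantum query algorithm, arXiv:1409.3558, 2014.
\bibitem{CGP1} Y.~Chen, T.~T.~Georgiou and M.~Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part II, \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
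\bibitem{FI} A.~Fujiwara and H.~Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, \emph{J. Phys. A}, vol.~41, 255304, 2008.
\bibitem{EMD} B.~M.~Escher, R.~L.~de~Matos Filho and L.~Davidovich, General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology, \emph{Nature Physics}, vol.~7, 2011.
\bibitem{dG} M.~de~Gosson, \emph{Symplectic Geometry and Quantum Mechanics}, Birkh\"auser, Basel, 2006.
\bibitem{HW} A.~S.~Holevo and R.~F.~Werner, Evaluating capacities of bosonic Gaussian channels, \emph{Phys. Rev. A}, vol.~63, 032312, 2001.
\bibitem{How} J.~S.~Howland, Stationary scattering theory for time-dependent Hamiltonians, \emph{Math. Ann.}, vol.~207, 1974.
\bibitem{CM} E.~A.~Carlen and J.~Maas, Non-commutative calculus, optimal transport and functional inequalities in dissipative quantum systems, \emph{J. Stat. Phys.}, vol.~178, 2020.
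\bibitem{CGT} Y.~Chen, T.~T.~Georgiou and A.~Tannenbaum, Matrix optimal mass transport: a quantum mechanical approach, \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.
\bibitem{CGP2} Y.~Chen, T.~T.~Georgiou and M.~Pavon, On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint, \emph{J. Optim. Theory Appl.}, vol.~169, 2016.
\end{thebibliography}

\end{document}
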